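# Two-sample Behrens–Fisher problems for high-dimensional data: a half-space proof of the normal reference limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wang and Zhang (2022) justified their $F$-type test for two high-dimensional means by showing that, under the null hypothesis, its statistic has the same normal or non-normal limit as it has for Gaussian data. We give a short, self-contained proof of this theorem. Each sample is cut into blocks. Apart from a nearly constant term, the numerator of the statistic is affine in each block sum, so its sublevel sets in that block sum are half-spaces. The univariate central limit theorem therefore allows the blocks to be replaced by Gaussian ones. One comparison covers both limits. It needs no martingale limit theorem, Taylor expansion, smoothing or anti-concentration inequality.

**KEY WORDS**: High-dimensional Behrens–Fisher problem; $F$-type test; normal reference distribution; half-spaces; Lyapunov's theorem.

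## 1 Introduction

Gene expression studies often compare two groups on far more variables than subjects. The COVID-19 data analysed by Zhu, Wang and Zhang (2022), for instance, have 20,460 measurements on each of 86 people. For such data neither normality nor equality of the covariance matrices can be taken for granted.

To fix notation, let $\mathbf y_{i1},\dots,\mathbf y_{in_i}$, $i=1,2$, be two independent i.i.d. samples in $\mathbb R^p$, with means $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i$, and let $n=n_1+n_2$. Write $\bar{\mathbf y}_i$ and $\hat{\boldsymbol\Sigma}_i$ for the sample means and the unbiased sample covariance matrices. Building on Dempster (1958), Zhu et al. (2022) test $\boldsymbol\mu_1=\boldsymbol\mu_2$ with

$$
F_{n,p}=\frac{(n_1n_2/n)\,\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2}{(n_2/n)\operatorname{tr}(\hat{\boldsymbol\Sigma}_1)+(n_1/n)\operatorname{tr}(\hat{\boldsymbol\Sigma}_2)} .
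\tag{1}
$$

Their main theorem says that the null law of $F_{n,p}$ is asymptotically equivalent to its *normal reference*, that is, its null law for Gaussian samples.

There are two established routes to results of this kind. The first treats normal and non-normal limits separately. Bai and Saranadasa (1996) and Chen and Qin (2010) obtained normal limits from the martingale central limit theorem. Zhang et al. (2021) gave both kinds of limit for the numerator of (1), and Zhu et al. (2022) deduce their theorem from Theorems 1 and 2 of that paper.

The second route, which is the simplest we know of and the closest to ours, compares the statistic directly with its Gaussian version. It was taken by Xu, Zhang and Wu (2014) for one sample and by Wang and Xu (2022) for two. Recently Wang (2026a, 2026b) has used it for an $F$-type covariance test and for a Kolmogorov bound on the numerator of (1). The method exchanges the observations one at a time inside a smooth test function. Since there are $n$ exchanges, each must cost $o(1/n)$. This calls for a Taylor expansion and for higher moment bounds on the partly exchanged sums. Bounds on distribution functions then come from removing the smoothing, for example with the inequality of Carbery and Wright (2001).

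We avoid these estimates by exchanging a fixed number of blocks. Each exchange then only has to cost $o(1)$, and the univariate central limit theorem gives this directly. That theorem is already needed for Gaussian data, so non-Gaussian data require no further limit theorem.

The ingredients are classical. Successive replacement is due to Lindeberg (1922), and was applied to multilinear forms by Rotar' (1975) and Mossel, O'Donnell and Oleszkiewicz (2010). Diagonal blocks are discarded in Itô's (1951) construction of multiple Wiener integrals. Splitting the sample to make a quadratic form conditionally linear also underlies the symmetrization of Götze (1979). Our contribution is to combine blocks with half-spaces to prove this theorem, an argument we have not found elsewhere.

Section 2 states the theorem and two lemmas, and Section 3 concludes. All proofs are in the Appendix.

## 2 Main Results

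### 2.1 Asymptotic null distribution

Put $\mathbf x_{ij}=\mathbf y_{ij}-\boldsymbol\mu_i$. Let $T$ and $S$ be the numerator and denominator of (1) computed from the $\mathbf x_{ij}$. Then $F_{n,p,0}=T/S$ has the null law of $F_{n,p}$. It may be given any value on $\{S=0\}$, an event whose probability will be seen to tend to zero. Set $n_0=\min(n_1,n_2)$ and

$$
\boldsymbol\Omega_{n1}=\frac{n_2}{n}\boldsymbol\Sigma_1,\quad
\boldsymbol\Omega_{n2}=\frac{n_1}{n}\boldsymbol\Sigma_2,\quad
\boldsymbol\Omega_n=\boldsymbol\Omega_{n1}+\boldsymbol\Omega_{n2},\quad
\theta=\operatorname{tr}(\boldsymbol\Omega_n),\quad
\sigma^2=2\operatorname{tr}(\boldsymbol\Omega_n^2).
$$

We take $n_0\ge2$ and $\sigma>0$ throughout.

Let $\mathbf x^*_{ij}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_i)$ be independent of one another and of the data. **A star on a statistic means that it is computed from the $\mathbf x_{ij}^*$.** Thus $F^*_{n,p,0}=T^*/S^*$ is the normal reference, which Zhu et al. (2022) call an $F$-type mixture. The normalized statistics are

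$$
\tilde F_{n,p,0}=\frac{F_{n,p,0}-1}{\sigma/\theta},\qquad
\tilde F^*_{n,p,0}=\frac{F^*_{n,p,0}-1}{\sigma/\theta}.
$$

Let $\rho_{n,p,1}\ge\dots\ge\rho_{n,p,p}$ be the eigenvalues of $\boldsymbol\Omega_n/\{\operatorname{tr}(\boldsymbol\Omega_n^2)\}^{1/2}$, and put $\rho_{n,p,r}=0$ for $r>p$. Let $A_1,A_2,\dots$ be i.i.d. $\chi_1^2$ variables, and write

$$
d(X,Y)=\sup_x|\Pr(X\le x)-\Pr(Y\le x)|.
$$

Limits are taken as $n\to\infty$ with $p=p_n\to\infty$ at an arbitrary rate. The conditions are those of Zhu et al. (2022).

* **C1.** $\mathbf x_{ij}=\boldsymbol\Gamma_i\mathbf z_{ij}$, where $\boldsymbol\Gamma_i$ is $p\times m$ with $m\ge p$ and $\boldsymbol\Gamma_i\boldsymbol\Gamma_i^\top=\boldsymbol\Sigma_i$. The $\mathbf z_{ij}$ are i.i.d. with mean $\mathbf 0$ and covariance matrix $\mathbf I_m$.
* **C2.** $\operatorname E(z_{ijk}^4)=3+\Delta$ for a finite constant $\Delta$. Moreover, $\operatorname E\prod_s z_{ijl_s}^{\alpha_s}=\prod_s\operatorname E z_{ijl_s}^{\alpha_s}$ whenever the $l_s$ are distinct and $\sum_s\alpha_s\le8$.
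* **C3.** $n_1/n\to\tau\in(0,1)$.
* **C4.** $\rho_{n,p,r}\to\rho_r$ uniformly in $r$, and $\sum_r\rho_{n,p,r}\to\sum_r\rho_r<\infty$.
* **C5.** $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j\boldsymbol\Sigma_l\boldsymbol\Sigma_h)=o\big(\operatorname{tr}^2\{(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)^2\}\big)$ for all $i,j,l,h\in\{1,2\}$.

**Theorem 1** (Zhu, Wang and Zhang, 2022).

*(a) Under C1–C4, both $\tilde F_{n,p,0}$ and $\tilde F^*_{n,p,0}$ converge in law to $\zeta=\sum_{r\ge1}\rho_r(A_r-1)/\sqrt2$.*

*(b) Under C1–C3 and C5, both converge in law to $\mathcal N(0,1)$.*

*In either case,*

$$
d(F_{n,p,0},F^*_{n,p,0})\to0. \tag{2}
$$

We have corrected misprinted subscripts in C2 and in $\zeta$. The proof uses C2 only for $\sum_s\alpha_s\le4$, and does not use the uniformity in C4.

### 2.2 Comparison with the normal reference

The first lemma reduces every moment calculation to the Gaussian case. It restates the usual variance formula for the factor model of Bai and Saranadasa (1996).

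**Lemma 1.** *Assume C1 and C2, and put $\kappa=1+|\Delta|/2$. Every quadratic form $Q$ in the entries of all the $\mathbf x_{ij}$ satisfies $\operatorname EQ=\operatorname EQ^*$ and $\operatorname{Var}(Q)\le\kappa\operatorname{Var}(Q^*)$.*

For $K\le n_0$, cut each sample into $K$ blocks whose sizes differ by at most one. This gives $2K$ blocks in all. If the $a$-th block $B_a$ belongs to sample $i$, put

$$
\mathbf w_a=\frac{(-1)^{i-1}}{n_i}\Big(\frac{n_1n_2}{n}\Big)^{1/2}\sum_{j\in B_a}\mathbf x_{ij}.
$$

The vectors $\mathbf w_1,\dots,\mathbf w_{2K}$ are independent and centered, and

$$
T=\Big\|\sum_a\mathbf w_a\Big\|^2=U_K+D_K,\qquad
U_K=\sum_{a\ne b}\mathbf w_a^\top\mathbf w_b,\qquad
D_K=\sum_a\|\mathbf w_a\|^2. \tag{3}
$$

**Lemma 2.** *Assume C1, C2 and $n_0\to\infty$. Then $d(U_K,U_K^*)\to0$ for every fixed $K$.*

Theorem 1 follows because, for large $K$, both $D_K$ and $S$ are nearly equal to $\theta$ on the scale $\sigma$.

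**Remark 1.** The proof in Zhu et al. (2022) replaces $S$ by $\theta$ on the ground that $S/\theta\to1$ in probability. As $\theta/\sigma$ may diverge, this step needs the stronger estimate $S-\theta=o_p(\sigma)$. We obtain it from Lemma 1.

The comparison does not involve the eigenvalues. It therefore also gives the following analogue, for $F_{n,p}$, of Theorem 1 of Wang and Xu (2022).

**Corollary 1.** *Conclusion (2) holds under C1, C2 and $n_0\to\infty$ alone.*

## 3 Concluding Remarks

The normal reference is valid for two reasons. Linear functions of a block sum are uniformly close to normal, and quadratic forms in the data have at most a constant times their Gaussian variance. Conditions C4 and C5 serve only to identify the limit of a sum of independent $\chi^2$ variables. Like Theorem 1 itself, our argument is qualitative. For rates of Gaussian approximation to squared norms of sample means, see Xu et al. (2014) and Wang (2026b).

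## APPENDIX: Technical proofs

Besides Chebyshev's inequality and Slutsky's lemma, the proof of Theorem 1 uses two textbook results.

* *Lyapunov's theorem* (Billingsley, 1995, Theorem 27.3). Suppose that for each $n$ the real variables $\xi_{n1},\dots,\xi_{nk_n}$ are independent and centered, with $\sum_j\operatorname E\xi_{nj}^2=1$. If $\sum_j\operatorname E\xi_{nj}^4\to0$, then $\sum_j\xi_{nj}\to\mathcal N(0,1)$ in law.
* *Pólya's theorem* (van der Vaart, 1998, Lemma 2.11). If $X_n\to X$ in law and $X$ has a continuous distribution function, then $d(X_n,X)\to0$.

**Proof of Lemma 1.** Stack all the $\mathbf z_{ij}$ into one vector $\mathbf z$, so that $Q=\mathbf z^\top\mathbf M\mathbf z$ with $\mathbf M$ symmetric. By C2 and independence, a product of four coordinates of $\mathbf z$ has mean $3+\Delta$ if all four indices coincide, mean $1$ if they form two distinct pairs, and mean $0$ otherwise. Hence

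$$
\operatorname EQ=\operatorname{tr}(\mathbf M),\qquad
\operatorname{Var}(Q)=2\operatorname{tr}(\mathbf M^2)+\Delta\sum_kM_{kk}^2\le2\kappa\operatorname{tr}(\mathbf M^2).
$$

Taking $\mathbf z$ standard normal, for which $\Delta=0$, gives $\operatorname EQ^*=\operatorname{tr}(\mathbf M)$ and $\operatorname{Var}(Q^*)=2\operatorname{tr}(\mathbf M^2)$. ∎

**Proof of Lemma 2.** Let

$$
\delta_a=\sup_{\mathbf v\in\mathbb R^p}d(\mathbf v^\top\mathbf w_a,\mathbf v^\top\mathbf w_a^*),
$$

the largest difference between the probabilities that $\mathbf w_a$ and $\mathbf w_a^*$ give to a half-space.

In $U_K$, replace $\mathbf w_a$ by $\mathbf w_a^*$ for $a=1,\dots,2K$ in turn. Since $U_K$ is affine in each of its arguments, step $a$ changes $\mathbf v^\top\mathbf w_a+c$ into $\mathbf v^\top\mathbf w_a^*+c$. Here $(\mathbf v,c)$ depends only on the other blocks, so it is independent of $(\mathbf w_a,\mathbf w_a^*)$. Conditioning on $(\mathbf v,c)$ shows that this step changes the distribution function by at most $\delta_a$. Thus

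$$
d(U_K,U_K^*)\le\delta_1+\dots+\delta_{2K}.
$$

It remains to show that each $\delta_a\to0$. Let $B_a$ belong to sample $i$. Directions with $\mathbf v^\top\boldsymbol\Sigma_i\mathbf v=0$ contribute nothing, since both projections then vanish almost surely. By scaling, it suffices to consider an arbitrary nonrandom sequence $\mathbf v=\mathbf v_n$ with $\mathbf v^\top\boldsymbol\Sigma_i\mathbf v=1$.

The variables $\mathbf v^\top\mathbf x_{ij}$, $j\in B_a$, are i.i.d. with mean $0$ and variance $1$. Their fourth moment is at most $1+2\kappa$, by Lemma 1 with $Q=(\mathbf v^\top\mathbf x_{ij})^2$. As $|B_a|\to\infty$, the theorems of Lyapunov and Pólya give

$$
d(\mathbf v^\top\mathbf w_a,\mathbf v^\top\mathbf w_a^*)
=d\Big(|B_a|^{-1/2}\sum_{j\in B_a}\mathbf v^\top\mathbf x_{ij},\ \mathcal N(0,1)\Big)\to0 .
$$

The sequence $\mathbf v_n$ was arbitrary, so $\delta_a\to0$. ∎

**Proof of Theorem 1.** Diagonalizing $\boldsymbol\Omega_n$ gives

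$$
Z_n:=\frac{T^*-\theta}{\sigma}\overset d=\sum_r\rho_{n,p,r}\frac{A_r-1}{\sqrt2}. \tag{A.1}
$$

*Step 1: any limit in law of $Z_n$ is also the limit of $\tilde F_{n,p,0}$ and $\tilde F^*_{n,p,0}$.* This step uses only C1, C2 and $n_0\to\infty$.

By Lemma 2 there are $N_1<N_2<\cdots$ such that $n_0\ge k$ and $d(U_k,U_k^*)\le1/k$ for all $n\ge N_k$. Take $K=k$ when $N_k\le n<N_{k+1}$. Then

$$
K\to\infty\quad\text{and}\quad d(U_K,U_K^*)\to0. \tag{A.2}
$$

A block of sample $i$ has $|B_a|\le 2n_i/K$ and $\mathbf C_a:=\operatorname{Cov}(\mathbf w_a)=(|B_a|/n_i)\boldsymbol\Omega_{ni}$. So $\sum_a\mathbf C_a=\boldsymbol\Omega_n$, and $\mathbf C_a\preceq(2/K)\boldsymbol\Omega_n$ in the positive semidefinite order. Hence $\operatorname ED_K^*=\theta$ and

$$
\operatorname{Var}(D_K^*)=2\sum_a\operatorname{tr}(\mathbf C_a^2)\le\frac4K\sum_a\operatorname{tr}(\mathbf C_a\boldsymbol\Omega_n)=\frac{2\sigma^2}{K}.
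$$

In an eigenbasis of $\boldsymbol\Sigma_i$, the trace of $\hat{\boldsymbol\Sigma}_i^*$ is a sum of independent sample variances of normal variables. Hence $\operatorname ES^*=\theta$ and

$$
\operatorname{Var}(S^*)=\sum_{i=1}^2\frac{2\operatorname{tr}(\boldsymbol\Omega_{ni}^2)}{n_i-1}\le\frac{\sigma^2}{n_0-1}.
$$

By Lemma 1 and Chebyshev's inequality, each of $D_K$, $D_K^*$, $S$ and $S^*$ equals $\theta+o_p(\sigma)$. Since $\sigma\le\sqrt2\,\theta$, the ratios $S/\theta$ and $S^*/\theta$ tend to $1$ in probability. Now (3) gives

$$
\tilde F_{n,p,0}=\frac{(T-S)/\sigma}{S/\theta}=\frac{U_K/\sigma+o_p(1)}{1+o_p(1)},\qquad
\tilde F^*_{n,p,0}=\frac{U_K^*/\sigma+o_p(1)}{1+o_p(1)},\qquad
Z_n=\frac{U_K^*}{\sigma}+o_p(1).
$$

If $Z_n\to Z$ in law, then (A.2) and Slutsky's lemma show that $U_K^*/\sigma$, $U_K/\sigma$, $\tilde F^*_{n,p,0}$ and $\tilde F_{n,p,0}$ all converge in law to $Z$. If $Z$ also has a continuous distribution function, then (2) follows from Pólya's theorem, because $d$ is unchanged by a common increasing affine map.

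*Step 2: the limit of $Z_n$.*

(a) Since $\operatorname E|A_r-1|\le\sqrt2$, the $L^1$ distance between $\zeta$ and the sum in (A.1) is at most

$$
\sum_r|\rho_{n,p,r}-\rho_r|=\sum_r(\rho_{n,p,r}-\rho_r)+2\sum_r(\rho_r-\rho_{n,p,r})_+ .
$$

The first sum on the right tends to $0$ by C4. So does the second, by dominated convergence, as its terms are bounded by $\rho_r$. Thus $Z_n\to\zeta$ in law.

Also $\sum_r\rho_{n,p,r}\ge\sum_r\rho_{n,p,r}^2=1$, so C4 forces some $\rho_r$ to be positive. Then $\zeta$ has an independent summand with a density, and its distribution function is continuous.

(b) On expanding $\boldsymbol\Omega_n$, we see that $\operatorname{tr}(\boldsymbol\Omega_n^4)$ is a convex combination of the sixteen traces in C5, and that

$$
\operatorname{tr}(\boldsymbol\Omega_n^2)\ge(n_0/n)^2\operatorname{tr}\{(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)^2\}.
$$

By C3 and C5, therefore, $\sum_r\rho_{n,p,r}^4=\operatorname{tr}(\boldsymbol\Omega_n^4)/\operatorname{tr}^2(\boldsymbol\Omega_n^2)\to0$. Lyapunov's theorem applied to (A.1) gives $Z_n\to\mathcal N(0,1)$ in law. ∎

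**Proof of Corollary 1.** By Step 1, it suffices to show that every subsequence has a further subsequence along which $Z_n$ converges to a law with a continuous distribution function. The variables $R_n=\sum_{r\ge2}\rho_{n,p,r}(A_r-1)/\sqrt2$ have second moment at most $1$, so they are tight. Pass to a subsequence along which $R_n\to R$ in law and $\rho_{n,p,1}\to\rho$.

If $\rho=0$, then $\sum_r\rho_{n,p,r}^4\le\rho_{n,p,1}^2\to0$, and $Z_n\to\mathcal N(0,1)$ by Lyapunov's theorem. If $\rho>0$, then $Z_n\to\rho(A_1-1)/\sqrt2+R$ in law. The two summands are independent and the first has a density, so the limiting distribution function is continuous. ∎
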